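# The Price of Misspecified Dynamics in Gaussian Process Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information is lost when experiments on a dynamical system are planned with a misspecified model. In the framework of Shulkind, Horesh and Avron, the missing term has a Gaussian Process prior, a design is scored by the information gain at the states it visits, and true trajectories stay within a distance $\Delta$ of the model's trajectories. We take $\Delta$ known and bounded, fix the dimension $d\ge2$, and let the total signal-to-noise ratio $S$ grow. For the Gaussian kernel, the best non-adaptive design loses a worst-case factor $(1+o(1))R$, where $R$ is an explicit function of $d$, $\Delta$ and $S$. Optimizing along the model's trajectories loses $(1+o(1))R^2$. For Matérn kernels we determine both losses up to constants. The smaller loss is approached by blurring the model's trajectories, which preserves submodularity. The worst case ranges over all smooth systems on $\mathbb R^d$. For the Gaussian kernel and $\Delta=S^{-\alpha}$ it is already approached by uniformly smooth models with corrections of size $O(\Delta)$.

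**Key words.** Model Misspecification, Dynamical Systems, Experimental Design, Gaussian Processes, Lower Bounds.

**AMS subject classifications.** 62K05, 37M05, 62C20, 60G15

## 1. Introduction

Differential equation models are rarely exact, and a common remedy is to learn the missing term under a Gaussian Process (GP) prior [6]. Planning experiments for this purpose meets a circular difficulty. The value of an experiment depends on the states it visits, and those states depend on the term to be learned.

Shulkind, Horesh and Avron [15] break the circle with an *output trajectory proxy*. They score initial conditions by the information gain along the trajectories of the approximate model, and maximize this submodular score greedily [7, 10]. They also bound the additive error of the proxy. Suppose there are $K$ experiments of $T$ readings each, with noise variance $\sigma^2$ and trajectory error $\Delta$. Their bound for Lipschitz shift-invariant kernels is finite only if $\Delta\lesssim\sigma^2(KT)^{-3/2}$. In terms of $S=KT/\sigma^2$, this requires in particular $\Delta\lesssim1/S$.

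In this study we ask how large $\Delta$ can be before a constant-factor guarantee fails, and whether the proxy is the best use of the approximate model. We call the ratio of the optimal information gain to the achieved one the *loss*. For fixed $d\ge2$, bounded known $\Delta$ and $S\to\infty$, the worst-case losses over smooth systems on $\mathbb R^d$ are as follows.

| Kernel | Best non-adaptive design | Maximizer of the proxy |
|---|---|---|
| Gaussian | $(1+o(1))R$ | $(1+o(1))R^2$ |
| Matérn, smoothness $\nu$ | $\asymp\psi(u)$ | $\asymp\psi(u)^{2-\theta}$ |

Here $u=S\Delta^{2\nu}/\log S$, and

$$R=R(\beta)=\sum_{m\in\mathbb N_0^d}(1-\beta|m|)_+,\qquad \beta=\frac{2\log(1/\Delta)+\log\log S}{\log S},\tag{1.1}$$

$$\psi(u)=1+\frac{u^\theta}{\log(e+u)^{1-\theta}},\qquad\theta=\frac d{2\nu+d},\tag{1.2}$$

with $|m|=m_1+\dots+m_d$. There are three main consequences.

- For the Gaussian kernel the proxy is asymptotically lossless exactly when $\Delta\le S^{-1/2+o(1)}$. A constant-factor guarantee is possible exactly when $\Delta\le S^{-\Omega(1)}$.
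- For Matérn kernels a constant-factor guarantee is possible exactly when $\Delta^{2\nu}\lesssim(\log S)/S$.
- The proxy is not minimax optimal. For the Gaussian kernel with $d=2$ and $\Delta=S^{-1/8}$, its worst-case loss tends to $25$, while the optimal loss tends to $5$.

The key estimate compares the information gains of two arbitrary point lists that are pointwise $\Delta$-close. The closest earlier results concern points confined to a single region. The maximum information gain on a fixed cube has been studied since [16], and Janz, Akhavan and Tsybakov [5] determined its order for both kernels. Wang [17] bounded it on a small ball for Matérn kernels. Barthelmé and Usevich [1] and Diab and Batenkov [2] described the kernel eigenvalues of one shrinking cluster. In our comparison these results correspond to the case where one list is a single repeated point. We use polynomial expansions and semidefinite majorants, as [5] does, but apply them to the displacement rather than to the kernel.

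Additive stability of information gain under surrogate models is studied in [3]. It is familiar that maximizing an inexact objective can incur its relative error twice [4]. We show that the proxy does incur it twice, and that the second factor is avoidable. For random sensor locations, Shek et al. [14] use an averaged kernel matrix as a surrogate. Our blurring instead splits each reading into many weak ones, and has a worst-case guarantee.

**Study structure.** Section 2 defines the problem and the two losses. Section 3 sets up the feature space. Section 4 determines the relative error of the proxy and analyzes the blurred design. Section 5 constructs systems that match the upper bounds, and Section 6 concludes.

## 2. Problem Formulation

Following [15], the true system and its approximate model are

$$\dot y=\mathbf G(y)+\mathbf F(y),\qquad\dot y_G=\mathbf G(y_G).$$

Both fields are smooth and bounded on $\mathbb R^d$. The designer knows $\mathbf G$ but not $\mathbf F$. On $\mathbb R^d$, $\|\cdot\|$ is the maximum norm and all cubes are axis-parallel.

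### 2.1. Initial Conditions

A *design* is a $K$-element subset $\mathcal Y_0$ of a finite set $\mathcal Y$ of initial conditions. Each selected trajectory is sampled at times $0<t_1<\dots<t_T$. We call $\mathbf F$ *admissible* if $\|y(t)-y_G(t)\|\le\Delta$ on $[0,t_T]$ for every common initial condition in $\mathcal Y$. This is the tracking assumption of [15].

### 2.2. An Observation Model

Each sample gives a reading of $\mathbf F$ at the current state, with independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise. The components of $\mathbf F$ have independent GP priors with a continuous stationary kernel $k$, normalized by $k(0)=1$.

As in [15], information is evaluated with the visited states treated as given. If the design visits $x_1,\dots,x_{KT}$, counted with multiplicity, the mutual information is $d/2$ times

$$U_{\mathbf F}(\mathcal Y_0)=\log\det\big(\mathrm{Id}+\sigma^{-2}[k(x_i-x_j)]_{ij}\big).$$

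The proxy of [15] is $U_0$, the case $\mathbf F=0$. Write $\mathrm{OPT}_{\mathbf F}=\max_{\mathcal Y_0}U_{\mathbf F}(\mathcal Y_0)$.

### 2.3. Worst-Case Losses

An *instance* consists of $\mathbf G$, $\mathcal Y$, $K$, the sampling times and $\sigma$, subject to $KT/\sigma^2=S$. Define

$$\Lambda_{\rm proxy}=\sup_{\text{instances}}\ \sup_{\mathcal Y_0\in\arg\max U_0}\ \sup_{\mathbf F}\frac{\mathrm{OPT}_{\mathbf F}}{U_{\mathbf F}(\mathcal Y_0)},\qquad
\Lambda_\star=\sup_{\text{instances}}\ \inf_{\text{random }\mathcal Y_0}\ \sup_{\mathbf F}\frac{\mathrm{OPT}_{\mathbf F}}{\mathbb E\,U_{\mathbf F}(\mathcal Y_0)},$$

where $\mathbf F$ ranges over admissible corrections. Thus $\Lambda_\star$ is the loss of the best non-adaptive rule that knows the instance and $\Delta$, with unlimited computation.

Throughout, $L=\log S$, $S$ is large, and $0<\Delta\le\Delta_0$ for a fixed $\Delta_0$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d$, $k$ and $\Delta_0$. Terms $o(1)$ vanish as $S\to\infty$, uniformly in $\Delta$.

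## 3. Feature Space Representation

Let $\mu$ be the spectral probability measure of $k$, and let $\phi(x)\in L^2(\mu)$ be the function $\omega\mapsto e^{\mathrm i\omega\cdot x}$. The *Gaussian kernel* is $k(z)=e^{-\|z\|_2^2/2}$, for which $\mu$ is standard normal. By a *Matérn kernel* we mean any kernel with spectral density $s(\omega)\asymp(1+\|\omega\|)^{-2\nu-d}$, where $\nu>0$.

For a positive trace-class operator $A$, put $\Phi(A)=\operatorname{tr}\log(\mathrm{Id}+A)$. We use the following standard facts without further comment.

- $\Phi$ is monotone, concave, unitarily invariant and countably subadditive.
- $\Phi(VV^*)=\Phi(V^*V)$ and $\Phi(ZAZ^*)\le\Phi(\|Z\|^2A)$. Also $\Phi(tA)\le t\Phi(A)$ for $t\ge1$.
- $\log(1+\operatorname{tr}A)\le\Phi(A)\le\operatorname{tr}A$, and $\Phi$ is 1-Lipschitz in the trace norm $\|\cdot\|_1$.

A *list* $X$ consists of finitely many points $x_i$ with weights $w_i>0$. Let $V_X$ be the operator with columns $\sqrt{w_i}\,\phi(x_i)$, and set $I(X)=\Phi(V_XV_X^*)$. Then $U_{\mathbf F}(\mathcal Y_0)=I(X)$ for the list of visited states with weights $\sigma^{-2}$. Unless stated otherwise, lists have total weight $S$, so that $I(X)\ge L$.

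**Lemma 3.1.** *Let $V$ have finitely many columns and let $V'=\sum_mC_mVD_m$ with $\|D_m\|\le1$. Suppose $p_m>0$, $\sum p_m\le1$ and $\sum\|C_m\|^2/p_m<\infty$. Then for every $t>0$,*

$$\Phi(tV'V'^*)\le\sum_m\Phi\big(tp_m^{-1}C_mVV^*C_m^*\big).$$

*Proof.* By Cauchy–Schwarz, $\|V'^*f\|^2\le\sum_mp_m^{-1}\|V^*C_m^*f\|^2$ for every $f$. Hence $V'V'^*\preceq\sum_mp_m^{-1}C_mVV^*C_m^*$. Apply monotonicity and subadditivity. ∎

## 4. Experimental Design

### 4.1. Output Trajectory Proxy

Call two lists *$\Delta$-close* if they have the same weights and $\|x_i-y_i\|\le\Delta$ for all $i$. The relative error of the proxy is controlled by the *distortion*

$$\rho(\Delta,S)=\sup\{I(X)/I(Y):X,Y\text{ are }\Delta\text{-close}\}.$$

The *$N$-grid* of a cube is the set of centers of its $N^d$ congruent subcubes. In a *clustered pair* $(X,Y)$, the list $X$ consists of the $N$-grids of disjoint open cubes of side $\Delta$, with equal weights. The list $Y$ replaces each point by the center of its cube.

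For the Gaussian kernel write $B=\beta L=\log(L/\Delta^2)$, and note that $B\to\infty$. The number of multi-indices with $|m|\le x$ is $\asymp(1+x)^d$. Therefore

$$R(\beta)\asymp(1+1/\beta)^d,\qquad R((1-\varepsilon)\beta)\le(1+C\varepsilon)R(\beta)\quad(0\le\varepsilon\le\tfrac12).\tag{4.1}$$

For the second bound, only terms with $|m|\le2/\beta$ change, each by at most $2\varepsilon$.

Informally, a cluster of diameter $\Delta$ measures the derivative of order $m$ at signal-to-noise ratio about $S^{1-\beta|m|}$. The next lemma makes this precise.

**Lemma 4.1.** *Let $k$ be Gaussian and $N=\lceil1/\beta\rceil$. If $X$ is the $N$-grid of a cube of side $\Delta$, with equal weights totalling at least $S/L^{2d}$, then $I(X)\ge(1-o(1))RL$.*

*Proof.* Let $\eta=\Delta/N$. For large $S$ we have $N=o(L)$ and $N\eta^2\le1$.

In one dimension the kernel matrix has entries $e^{-a^2\eta^2/2}e^{ab\eta^2}e^{-b^2\eta^2/2}$ for $0\le a,b<N$. Vandermonde's formula gives its pivots, that is, the ratios of consecutive leading minors (see also [12]):

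$$\pi_j=\prod_{r=1}^j(1-e^{-r\eta^2}),\qquad0\le j<N.$$

Using $j!\ge N^je^{-N}$, we get

$$\pi_j\ge j!\,(\eta^2/2)^j\ge e^{-2N}(\Delta^2/N)^j\ge e^{-2N-Bj}.$$

In $d$ dimensions the kernel matrix $\Gamma$ is a Kronecker power, with pivots $\prod_l\pi_{m_l}$. A pivot is the minimum of a leading quadratic form over vectors with last entry 1. So each pivot of $\mathrm{Id}+w\Gamma$ is at least $1$ plus $w$ times the corresponding pivot of $\Gamma$. With $w\ge S/(L^{2d}N^d)$ this gives

$$I(X)\ge\sum_{\beta|m|<1}\big(L-B|m|-3dN-2d\log L\big).$$

The sum has $O(R)$ terms, so it equals $(1-o(1))RL$. ∎

We now show that no list gains asymptotically more from a displacement than a single repeated point does.

**Theorem 4.2.** *For the Gaussian kernel, $\rho(\Delta,S)=(1+o(1))R(\beta)$.*

*Proof.* The lower bound follows from Lemma 4.1, since a single repeated point has $I=\log(1+S)$. For the upper bound fix $\varepsilon\in(0,1/4)$, let $X,Y$ be $\Delta$-close, and put $h_i=x_i-y_i$. The constants below do not depend on $\varepsilon$.

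*Step 1: expanding the displacement.* Let $W=2\sqrt L$. Let $\mathcal E$ be the linear map that multiplies the $i$th column of an operator by $e^{\mathrm i\omega\cdot h_i}\mathbf 1\{\|\omega\|\le W\}$. It does not increase the Hilbert–Schmidt norm. The frequencies $\|\omega\|>W$ contribute a positive matrix of trace at most $2dSe^{-2L}\le1$ to $V_X^*V_X$. Hence

$$I(X)\le1+\Phi\big(\mathcal E(V_Y)\mathcal E(V_Y)^*\big).\tag{4.2}$$

For real $z$ and $|v|\le1$, the Jacobi–Anger expansion and the standard Bessel bounds [11, §§10.12, 10.14] read

$$e^{\mathrm izv}=J_0(z)+2\sum_{j\ge1}\mathrm i^jJ_j(z)\cos(j\arccos v),\qquad|J_j(z)|\le\min\{1,|z/2|^j/j!\}.$$

Apply them in each coordinate, with $z=\Delta\omega_l$ and $v=h_{i,l}/\Delta$. This gives $\mathcal E(V)=\sum_mC_mVD_m$, where the $D_m$ are diagonal contractions and

$$\|C_m\|\le\prod_la_{m_l},\qquad a_0=1,\quad a_j=\min\{2,(\Delta W)^j/j!\}\ \ (j\ge1).$$

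Take $p_0=1-1/L$ and $p_j=1/(Lj(j+1))$ for $j\ge1$, and set $\lambda_m=\prod_la_{m_l}^2/p_{m_l}$. Lemma 3.1 with product weights gives

$$\Phi\big(t\,\mathcal E(V)\mathcal E(V)^*\big)\le\sum_m\Phi(t\lambda_mVV^*).\tag{4.3}$$

For $|m|=j\ge1$ we have $m!\ge(j/(ed))^j$, and so

$$\lambda_m\le\min\big\{(8Lj^2)^d,\ L^d(C\Delta^2L/j^2)^j\big\}.\tag{4.4}$$

*Step 2: high orders.* Call $m$ *high* if $|m|\ge\varepsilon/\beta$, and *low* if $0<|m|<\varepsilon/\beta$. There are at most $(2\varepsilon/\beta)^d\le C\varepsilon R$ low indices.

For a high index with $|m|=j$ and large $S$,

$$C\Delta^2L/j^2\le Ce^{-B}B^2/\varepsilon^2\le e^{-(1-\varepsilon)B},\qquad2L^d\le e^{\varepsilon^2L}\le e^{\varepsilon Bj}.$$

Thus $2\lambda_m\le S^{-\beta'|m|}$, where $\beta'=(1-2\varepsilon)\beta$.

For $0\le\lambda\le1$ the ratio $\log(1+\lambda t)/\log(1+t)$ is nondecreasing in $t$, because $x\mapsto\log(1-\lambda+\lambda e^x)$ is convex and vanishes at $0$. Also $\log(1+S^x)\le x_+L+\min\{1,S^x\}$. So for $0<t\le S$,

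$$\sum_{m\text{ high}}\frac{\log(1+2\lambda_mt)}{\log(1+t)}\le R(\beta')-1+\frac1L\sum_m\min\{1,S^{1-\beta'|m|}\}\le(1+C\varepsilon)R-1.\tag{4.5}$$

In the last sum, $O(R)$ terms have $|m|\le2/\beta'$, and every other term is at most $e^{-|m|}$. The final inequality then follows from (4.1). Every nonzero eigenvalue of $V_YV_Y^*$ lies in $(0,S]$, so (4.5) applies to it.

*Step 3: the case $\Delta\le L^{-2}$.* For $j\ge1$ we have $a_j^2/p_j\le2L(\Delta W)^2\le8/L^2$. Hence $\lambda_m\le1$ for $m\ne0$, while $\lambda_0=1+o(1)$. Combining (4.2), (4.3) and (4.5),

$$I(X)\le1+\big(\lambda_0+C\varepsilon R+(1+C\varepsilon)R-1\big)I(Y).$$

As $I(Y)\ge L$, this is at most $(1+C\varepsilon+o(1))R\,I(Y)$.

*Step 4: the case $\Delta>L^{-2}$.* Now $B\le5\log L$, so $R\gtrsim L/\log L$. Split the singular value decomposition as $V_Y=V_1+V_2$, where $V_1$ carries the squared singular values $t\le\sqrt L$. Then

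$$I(X)\le1+\Phi\big(2\mathcal E(V_1)\mathcal E(V_1)^*\big)+\Phi\big(2\mathcal E(V_2)\mathcal E(V_2)^*\big).$$

Since $t\le(1+t)\log(1+t)$, the first $\Phi$ term is at most

$$2\operatorname{tr}V_1V_1^*\le2(1+\sqrt L)I(Y)=o(R)I(Y).$$

Apply (4.3) to the second. If $m$ is zero or low, then $|m|\le L$, and $2\lambda_m\le L^C$ by (4.4). So $\log(1+2\lambda_mt)\le C\log(1+t)$ for $t>\sqrt L$, and these indices contribute at most $C(1+\varepsilon R)I(Y)$. The high indices are covered by (4.5). Again $I(X)\le(1+C\varepsilon+o(1))R\,I(Y)$.

Since $\varepsilon$ was arbitrary, the theorem follows. ∎

For Matérn kernels put $P=S\Delta^{2\nu}$ and $\Psi(a)=a\,\psi(P/a)$. By (1.2), both $\psi$ and $\Psi$ are nondecreasing up to constant factors, and they change by a bounded factor when the argument is doubled. Moreover $\psi(u/\psi(u))\asymp\psi(u)^{1-\theta}$, which gives

$$\Psi(\Psi(a))\asymp a\,\psi(P/a)^{2-\theta}.\tag{4.6}$$

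**Theorem 4.3.** *Let $k$ be a Matérn kernel.*

1. *All $\Delta$-close lists satisfy $I(X)\lesssim\Psi(I(Y))$.*
2. *If $L\le a\le P$, some clustered pair has $I(Y)\lesssim a$ and $I(X)\gtrsim\Psi(a)$.*

*Consequently $\rho(\Delta,S)\asymp\psi(P/L)$.*

*Proof.* *Part 1.* For a density $g\ge0$, let $\Gamma_g(X)$ be the Gram matrix in $L^2(d\omega)$ of the functions $\sqrt{w_ig(\omega)}\,e^{\mathrm i\omega\cdot x_i}$. It is additive and monotone in $g$, and translating $g$ conjugates it by a diagonal unitary. We have $I(X)=\Phi(\Gamma_s(X))$.

Let $Q=[-1/\Delta,1/\Delta]^d$, $g^\circ=\Delta^{2\nu+d}\mathbf 1_Q$ and $\Gamma^\circ=\Gamma_{g^\circ}(Y)$. Since $g^\circ\lesssim s$,

$$\Phi(\Gamma^\circ)\lesssim I(Y),\qquad\operatorname{tr}\Gamma^\circ=2^dP.$$

For $g$ supported in $Q$, apply Lemma 3.1 to the Taylor series of $e^{\mathrm i\omega\cdot(x_i-y_i)}$, with $p_m=2^{-|m|-d}$. This gives

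$$\Phi(\Gamma_g(X))\le\sum_m\Phi\big(b_m\Gamma_{(\Delta\omega)^{2m}g}(Y)\big),\qquad b_m=2^{|m|+d}/(m!)^2.\tag{4.7}$$

Split $s$ over the tiles $Q+2z/\Delta$, $z\in\mathbb Z^d$. On the central tile, the finitely many terms of (4.7) with $|m|<\nu+d/2$ contribute $O(I(Y))$. The others satisfy $(\Delta\omega)^{2m}s\mathbf 1_Q\lesssim g^\circ$, uniformly in $m$. On a tile with $z\ne0$, the density $s$ is at most $C\|z\|^{-d/\theta}$ times a translate of $g^\circ$, and we apply (4.7) after translating back. Altogether,

$$I(X)\lesssim I(Y)+\sum_m\sum_{z\ne0}\Phi\big(b_m\|z\|^{-d/\theta}\Gamma^\circ\big).$$

Comparison with an integral gives $\sum_{z\ne0}\log(1+t\|z\|^{-d/\theta})\lesssim f(t)$, where $f(t)=\min\{t,t^\theta\}$. Also $f(b_mt)\le(b_m+b_m^\theta)f(t)$, and these coefficients are summable. Hence $I(X)\lesssim I(Y)+\operatorname{tr}f(\Gamma^\circ)$.

For $\tau\ge1$, treating $t\le\tau$ and $t>\tau$ separately gives

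$$f(t)\lesssim\frac{\tau^\theta}{\log(1+\tau)}\log(1+t)+\tau^{\theta-1}t.$$

Take $\tau=1+u\log(e+u)$ with $u=P/I(Y)$. Then

$$\operatorname{tr}f(\Gamma^\circ)\lesssim I(Y)\Big(\frac{\tau^\theta}{\log(1+\tau)}+u\tau^{\theta-1}\Big)\lesssim I(Y)\psi(u).$$

*Part 2.* Let $u=P/a$ and $r=\lceil a/\log(e+u)\rceil$. As $\log(e+u)\lesssim L\le a$, we have $r\asymp a/\log(e+u)$ and $P/r\asymp u\log(e+u)$. Place $r$ adjacent cubes in a row, and take $N=\lceil(P/r)^{1/(2\nu+d)}\rceil$. Then $X$ consists of $n=rN^d$ points of a lattice with spacing $\eta=\Delta/N$.

We bound the smallest eigenvalue by the standard Fourier argument [18, Ch. 12]. For a fixed nonzero smooth bump $\chi$ supported in an open unit cube, $s(\omega)\gtrsim\eta^{2\nu+d}|\hat\chi(\eta\omega)|^2$. The lattice translates of $\chi(\cdot/\eta)$ have disjoint supports, so by Plancherel the kernel matrix of $X$ is at least $c\eta^{2\nu}\mathrm{Id}$. Therefore

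$$I(X)\ge n\log\Big(1+\frac{cP}{rN^{2\nu+d}}\Big)\gtrsim n\asymp r(P/r)^\theta\asymp\Psi(a).$$

The list $Y$ amounts to $r$ collinear points with spacing $\Delta$ and weight $S/r$. Let $\Gamma$ be their kernel matrix, and fix an integer $\ell>\nu$. Let $Z$ be the unit lower triangular matrix that keeps the first $\ell$ entries of a vector and replaces the others by $\ell$th backward differences. Such a difference of the GP has variance

$$\int|e^{\mathrm i\omega_1\Delta}-1|^{2\ell}s(\omega)\,d\omega\lesssim\Delta^{2\nu}.$$

Hadamard's inequality for $Z(\mathrm{Id}+(S/r)\Gamma)Z^\top$ now gives

$$I(Y)\le\ell\log(1+S)+r\log(4^\ell+CP/r)\lesssim a.$$

Finally, the upper bound on $\rho$ follows from Part 1 and $I(Y)\ge L$. The lower bound follows from Part 2 with $a=L$ if $P\ge L$, and from $\rho\ge1$ otherwise. ∎

**Corollary 4.4.** *For every kernel, $\Lambda_{\rm proxy}\le\rho(\Delta,S)^2$. For Matérn kernels, $\Lambda_{\rm proxy}\lesssim\psi(P/L)^{2-\theta}$.*

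*Proof.* Let $\mathcal Y_0^\star$ maximize $U_{\mathbf F}$ and let $\mathcal Y_0$ maximize $U_0$. Then

$$\mathrm{OPT}_{\mathbf F}\le\rho\,U_0(\mathcal Y_0^\star)\le\rho\,U_0(\mathcal Y_0)\le\rho^2U_{\mathbf F}(\mathcal Y_0).$$

With Theorem 4.3, the same chain gives $\mathrm{OPT}_{\mathbf F}\lesssim\Psi(\Psi(U_{\mathbf F}(\mathcal Y_0)))$. Now use (4.6) and $U_{\mathbf F}(\mathcal Y_0)\ge L$. ∎

### 4.2. Near Optimal Solution

The proxy pays twice because it can overrate one design and underrate another. We replace it by a score that almost never underrates.

Fix $\kappa\ge1$ and put $b=(\kappa+1)\Delta$. In this subsection constants may depend on $\kappa$. A *stencil* is a probability measure $\xi=\sum_j\xi_j\delta_{h_j}$, finitely supported in $[-b,b]^d$, such that

$$\Big\|\sum_j\xi_j\phi(h_j)\phi(h_j)^*-\frac1{(2b)^d}\int_{[-b,b]^d}\phi(h)\phi(h)^*dh\Big\|_1\le\frac1S.\tag{4.8}$$

Stencils exist because $\phi$ is continuous.

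**Proposed Method.** Replace each state $y_i$ predicted by the approximate model with the points $y_i+h_j$, of weights $\xi_j/\sigma^2$. Let $U^\xi(\mathcal Y_0)$ be the value of $I$ on the resulting list. Starting from the empty set, add $K$ times the initial condition that increases $U^\xi$ most. Only the score is blurred; the experiments are run as before.

**Theorem 4.5.** *Let $k$ be any continuous stationary kernel with $k(0)=1$. Every design and every admissible $\mathbf F$ satisfy*

$$(1+1/\kappa)^{-d}\,U_{\mathbf F}(\mathcal Y_0)-1\le U^\xi(\mathcal Y_0)\le\rho((\kappa+2)\Delta,S)\,U_{\mathbf F}(\mathcal Y_0).\tag{4.9}$$

*The greedy design satisfies*

$$U_{\mathbf F}(\mathcal Y_0^{\rm gr})\ge(1-e^{-1})\,\frac{(1+1/\kappa)^{-d}-1/L}{\rho((\kappa+2)\Delta,S)}\,\mathrm{OPT}_{\mathbf F}.\tag{4.10}$$

*An exact maximizer of $U^\xi$ satisfies (4.10) without the factor $1-e^{-1}$.*

*Proof.* Let $X$ be the list of true states. Splitting $x_i$ into coincident copies of weights $\xi_j/\sigma^2$ leaves $I(X)$ unchanged. The split list is $(\kappa+2)\Delta$-close to the blurred list, which proves the upper bound in (4.9).

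Translating all points by the same $h$ conjugates $V_XV_X^*$ by a unitary, namely multiplication by $e^{\mathrm i\omega\cdot h}$. Concavity therefore gives

$$I(X)\le\Phi\Big(\sigma^{-2}\sum_i\frac1{(2\kappa\Delta)^d}\int_{\|x-x_i\|\le\kappa\Delta}\phi(x)\phi(x)^*dx\Big).$$

The $i$th cube of integration lies inside the cube of radius $b$ about $y_i$, whose volume is larger by the factor $(1+1/\kappa)^d$. So the operator above is at most $(1+1/\kappa)^d\bar A$, where $\bar A$ is the corresponding sum of averages over the larger cubes. By (4.8) and unitary invariance, $\Phi(\bar A)\le U^\xi(\mathcal Y_0)+1$. This proves the lower bound in (4.9).

For positive operators, $\Phi(A+A')-\Phi(A)=\Phi(A'^{1/2}(\mathrm{Id}+A)^{-1}A'^{1/2})$ is nonnegative and nonincreasing in $A$. Hence $U^\xi$ is monotone and submodular, and it vanishes on the empty set. For such functions the greedy $K$-set attains at least $1-e^{-1}$ times the maximum over $K$-sets [10]. Combine this with (4.9) and $\mathrm{OPT}_{\mathbf F}\ge L$. ∎

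The stencil need not be large. For Matérn kernels $\phi$ is Hölder continuous, so a midpoint rule with $S^{O(1)}$ nodes satisfies (4.8). For the Gaussian kernel far fewer nodes suffice.

**Lemma 4.6.** *For the Gaussian kernel and large $S$, the tensor Gauss–Legendre rule with $q=\lceil3/\beta\rceil$ nodes per axis is a stencil. It has $O(R)$ nodes.*

*Proof.* We have $\|\partial_l^j\phi\|^2=(2j-1)!!\le2^jj!$, so Leibniz's rule gives $\|\partial_l^{2q}(\phi\phi^*)\|_1\le8^q\sqrt{(2q)!}$. The rule has positive weights and is exact up to degree $2q-1$ on each axis. Taylor's theorem, applied one axis at a time, bounds the error by $2d(8b^2)^q/q!\le2d(8eb^2/q)^q$. Since $8eb^2/q\le CBe^{-B}\le e^{-B/2}$, the error is at most $2dS^{-3/2}$. The node count follows from (4.1). ∎

## 5. Extremal Systems

### 5.1. Matching Lower Bounds

We first realize clustered pairs by dynamical systems. We use the following classical fact [9]: on a connected manifold of dimension at least two, some compactly supported diffeomorphism carries any finite tuple of distinct points to any other such tuple of the same length.

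**Lemma 5.1.** *Let $d\ge2$. Fix sampling times and finitely many disjoint open cubes of side $\Delta$. For $e\le E$ and $i\le T$, let $y_{e,i}$ and $x_{e,i}$ lie in a common cube. After an arbitrarily small perturbation of these points, there are a model $\mathbf G$ and $E$ initial conditions whose predicted samples are $y_{e,i}$. Moreover, for each $\mathcal J\subseteq\{1,\dots,E\}$ there is an admissible correction whose true samples are $x_{e,i}$ for $e\in\mathcal J$ and $y_{e,i}$ otherwise.*

*Proof.* Perturb the points to be distinct, and choose distinct initial conditions $z_e$ outside the cubes. Let $\Xi$ be a compactly supported diffeomorphism sending $(0,e,0,\dots,0)$ to $z_e$ and $(t_i,e,0,\dots,0)$ to $y_{e,i}$. Let $\mathbf G$ be the push-forward under $\Xi$ of the constant field $(1,0,\dots,0)$.

Given $\mathcal J$, choose a diffeomorphism $\Upsilon$, supported in the cubes and preserving each, that sends $y_{e,i}$ to $x_{e,i}$ for $e\in\mathcal J$ and fixes the other $y_{e,i}$. Put $\mathbf F=\Upsilon_*\mathbf G-\mathbf G$. The true trajectories are $\Upsilon(y_G(t))$, and $\Upsilon$ moves no point by more than $\Delta$. ∎

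**Theorem 5.2.** *Let $d\ge2$. As $S\to\infty$, uniformly in $0<\Delta\le\Delta_0$:*

1. *For the Gaussian kernel, $\Lambda_\star=(1+o(1))R$ and $\Lambda_{\rm proxy}=(1+o(1))R^2$.*
2. *For Matérn kernels, $\Lambda_\star\asymp\psi(P/L)$ and $\Lambda_{\rm proxy}\asymp\psi(P/L)^{2-\theta}$.*

*The lower bounds hold already for $K=1$, where greedy maximization is exact.*

*Proof.* *Upper bounds.* For $\Lambda_{\rm proxy}$ use Corollary 4.4 and Theorem 4.2. For $\Lambda_\star$ use an exact maximizer in Theorem 4.5. In the Gaussian case, multiplying $\Delta$ by $\kappa+2$ changes $B$ by a constant, so $\rho((\kappa+2)\Delta,S)=(1+o(1))R$ by Theorem 4.2 and (4.1). This holds for arbitrarily large fixed $\kappa$. In the Matérn case take $\kappa=1$ and use Theorem 4.3.

For the lower bounds take $K=1$ and $\sigma^2=T/S$. Since $I$ is continuous, the perturbation in Lemma 5.1 does not affect the suprema.

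*Arbitrary rules.* Let $(X,Y)$ be a clustered pair. Give each of $E$ experiments the predicted list $Y$, and let the $e$th correction turn only experiment $e$ into $X$. Any rule selects some $e$ with probability at most $1/E$. Under that correction its expected value is at most $I(Y)+I(X)/E$, while the optimum is at least $I(X)$. Letting $E\to\infty$ gives $\Lambda_\star\ge I(X)/I(Y)$. Now use the pairs of Lemma 4.1 and Theorem 4.3, or $\Lambda_\star\ge1$ in the Matérn case $P<L$.

*The proxy.* Take clustered pairs $(X^1,Y^1)$ and $(X^2,Y^2)$ on disjoint cubes, and split their entries into equal copies so that all lists have the same length $T$. Let experiment 1 have predicted list $X^1$ and true list $Y^1$. Let experiment 2 have predicted list $Y^2$ and true list $X^2$. Then

$$I(X^1)>I(Y^2)\quad\Longrightarrow\quad\Lambda_{\rm proxy}\ge I(X^2)/I(Y^1).\tag{5.1}$$

For the Gaussian kernel fix a small $\varepsilon>0$, and put $p=\lceil1/\varepsilon\rceil$ and $q=\lfloor(1-\varepsilon)pR\rfloor$. Both are at most $L^{2d}$ for large $S$. Build the two pairs from $p$ and $q$ copies of the grid in Lemma 4.1. As the cubes move apart, the kernel matrices tend to block diagonal form. So with sufficiently distant cubes,

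$$I(X^1)\ge(1-o(1))pRL,\qquad I(X^2)\ge(1-o(1))qRL.$$

Subadditivity gives $I(Y^1)\le p\log(1+S)$ and $I(Y^2)\le q\log(1+S)$. Thus (5.1) applies, and $\Lambda_{\rm proxy}\ge(1-o(1))qR/p\ge(1-3\varepsilon)R^2$.

For Matérn kernels use Theorem 4.3 with $a=L$ for the first pair and $a=c_0\Psi(L)$ for the second, where $c_0$ is a small constant. If $\psi(P/L)\le1/c_0$, the claim follows from $\Lambda_{\rm proxy}\ge1$. Otherwise, for small enough $c_0$, both values of $a$ lie in $[L,P]$ and $I(Y^2)<I(X^1)$. Then (5.1) and (4.6) give $\Lambda_{\rm proxy}\gtrsim\Psi(\Psi(L))/L\asymp\psi(P/L)^{2-\theta}$. ∎

### 5.2. Misspecified Oscillators

Lemma 5.1 does not control the size of the fields or of their derivatives. We now show that both Gaussian lower bounds persist for well-behaved systems when $\Delta$ is a power of $S$.

**Theorem 5.3.** *Let $k$ be Gaussian. Fix $d\ge2$, $K\ge1$, $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$, and put $\Delta=S^{-\alpha}$ and $R=R(2\alpha)$. For all large $S$:*

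1. *There are an instance and an admissible correction for which both exact and greedy maximization of the proxy lose at least $(1-\varepsilon)R^2$.*
2. *There is an instance on which every randomized design loses at least $(1-\varepsilon)R$ for some admissible correction.*

*In both cases $\mathcal Y$ and the times $t_i=i$, $i\le T$, do not depend on $S$. The trajectories stay in a fixed bounded set, and $\mathbf G$ and each of its derivatives are bounded uniformly in $S$. The components of the correction have norm $O(\Delta)$ in the reproducing kernel Hilbert space (RKHS) of $k$.*

*Proof.* Constants may now depend on all fixed parameters. Let $M=\lfloor1/(2\alpha)\rfloor$, $n_M=\binom{M+d}d$ and $\eta=c\Delta$ for a small constant $c$. Since $K$ and $T$ will be fixed, each sample has weight $\sigma^{-2}\asymp S$.

*Step 1: information at finitely many sites.* Consider a fixed number of samples, grouped at distinct fixed sites. Call a site $z$ *collapsed* if all its samples equal $z$. Call it *spread* if its samples are $z+\eta(v_i+o(1))$, where the $v_i$ are fixed and no nonzero polynomial of degree at most $M$ vanishes at all of them. We claim that $n_0$ collapsed and $n_1$ spread sites give

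$$I(X)=(n_0+n_1R+o(1))L.\tag{5.2}$$

The upper bound follows from subadditivity and Theorem 4.2. The lower bound is a flat-limit computation in the manner of [1]. At a spread site the Vandermonde matrix of degree $M$ has a bounded left inverse. By Taylor's theorem, for each $|m|\le M$ some bounded combination of the site's feature vectors equals $\eta^{|m|}(\partial^m\phi(z)+o(1))$. At a collapsed site we use only $m=0$.

The vectors $\partial^m\phi(z)=(\mathrm i\omega)^me^{\mathrm i\omega\cdot z}$ are linearly independent. So there is a bounded matrix $Z$ with $Z^*V_X^*V_XZ\succeq c'S\operatorname{diag}(\eta^{2|m|})$. It follows that $I(X)\ge\sum_{z,m}\log(1+c''S\eta^{2|m|})$, which proves (5.2).

To verify that a site is spread we use a consequence of Rolle's theorem [13, Part V]. A nonzero sum $\sum_jf_j(t)e^{r_jt}$, with distinct real $r_j$ and real polynomials $f_j$, has fewer than $\sum_j(1+\deg f_j)$ real zeros. Fix rationally independent rates $\gamma_1,\dots,\gamma_d>0$.

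*Step 2: the proxy.* Choose positive integers $p,q$ with $(1-\varepsilon/2)R<q/p<R$, and let $T=\max\{p,q\}\,n_M$. Take $2K$ disjoint translates of the unit circle in the first two coordinates, with one initial condition on each. Near each circle use coordinates $(\vartheta,\zeta_2,\dots,\zeta_d)$, consisting of the angle, the radial offset and the remaining Cartesian offsets.

Let $\mathbf H$ be a smooth compactly supported field which near the first $K$ circles reads

$$\dot\vartheta=2\pi/p,\qquad\dot\zeta_l=-\gamma_l\zeta_l,$$

and near the others reads the same with $q$ in place of $p$. Under $\mathbf H$ an experiment visits $p$ or $q$ collapsed sites, each at least $n_M$ times.

Let $\mathbf F_0=\partial_\vartheta+\sum_l\partial_{\zeta_l}$ near the circles. Under $\mathbf H\pm\eta\mathbf F_0$, a trajectory is displaced in these coordinates by $\pm\eta v(t)$, where

$$v(t)=\Big(t,\ \frac{1-e^{-\gamma_2t}}{\gamma_2},\dots,\frac{1-e^{-\gamma_dt}}{\gamma_d}\Big).$$

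At each site, the first-order Cartesian displacement is a fixed invertible linear image of $v(t)$. By rational independence, a nonzero polynomial of degree at most $M$ in $v(t)$ is a nonzero exponential sum with fewer than $n_M$ real zeros. Hence every site becomes spread.

The first-order displacements solve the variational equation along the circles, so they depend continuously on the values of $\mathbf F_0$ there. Being spread is an open condition, and the Gaussian RKHS is uniformly dense in the continuous functions on any compact set [8]. We may therefore replace $\mathbf F_0$ by a fixed field with components in the RKHS. Such a field has bounded derivatives of every order.

Let $\chi$ be a smooth compactly supported cutoff, equal to 1 near the first $K$ circles and to 0 near the others. Set

$$\mathbf G=\mathbf H-\eta\chi\mathbf F_0,\qquad\mathbf F=\eta\mathbf F_0.$$

The trajectories differ by $O(\eta)$ on $[0,T]$, so $\mathbf F$ is admissible for small $c$. On the first $K$ circles the predicted sites are spread and the true sites are collapsed. On the others the reverse holds. By (5.2), any $j$ experiments of the first kind and $j'$ of the second give

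$$U_0=(jpR+j'q+o(1))L,\qquad U_{\mathbf F}=(jp+j'qR+o(1))L.$$

Since $pR>q$, both exact and greedy maximization select only the first kind. Their loss is at least $qR/p-o(1)\ge(1-\varepsilon)R^2$.

*Step 3: arbitrary rules.* Let $\mathcal Y$ consist of $E$ distinct points $z_e$, and let $T=n_M$. Let $\mathbf G$ be smooth, compactly supported, and equal to $-\operatorname{diag}(\gamma_l)(y-z_e)$ near each $z_e$. For a $K$-element set $\mathcal J\subseteq\mathcal Y$, let $\mathbf F_{\mathcal J}$ be $\eta$ times the kernel interpolant that equals $(1,\dots,1)$ on $\mathcal J$ and $0$ on $\mathcal Y\setminus\mathcal J$.

Points outside $\mathcal J$ remain equilibria, so they are collapsed sites. Trajectories from $\mathcal J$ have first-order displacement $\eta\,((1-e^{-\gamma_lt})/\gamma_l)_{l\le d}$, so these sites are spread by the same zero count. All these corrections are admissible for small $c$, and (5.2) gives

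$$U_{\mathbf F_{\mathcal J}}(\mathcal Y_0)=\big(K+(R-1)|\mathcal Y_0\cap\mathcal J|+o(1)\big)L.$$

The optimum is $(KR+o(1))L$. For any random design, averaging over $\mathcal J$ shows that some $\mathcal J$ has $\mathbb E|\mathcal Y_0\cap\mathcal J|\le K^2/E$. Taking $E\ge2KR/\varepsilon$ completes the proof. ∎

## 6. Conclusions and Future Extensions

We have determined how far the guarantee of [15] can be extended under its tracking assumption, in fixed dimension $d\ge2$ and at large signal-to-noise ratio. The answer is asymptotically exact for the Gaussian kernel and exact up to constants for Matérn kernels. Beyond the thresholds of Section 1, no non-adaptive rule has a constant-factor guarantee. The trajectory proxy incurs an additional, avoidable loss, and blurring removes it while keeping the greedy algorithm.

Several questions remain open here. We do not claim that the factor $1-e^{-1}$ in (4.10) is optimal among efficient algorithms. The well-behaved examples of Section 5.2 cover only the Gaussian kernel with $\Delta=S^{-\alpha}$, and the losses in other regimes may be smaller under derivative bounds on the fields. Finally, our losses are worst-case over corrections, and averaging over the GP prior may lead to different values.

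## References

[1] S. Barthelmé and K. Usevich, *Spectral properties of kernel matrices in the flat limit*, SIAM J. Matrix Anal. Appl., 42 (2021).

[2] N. Diab and D. Batenkov, *Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution*, arXiv:2407.10600, 2024.

[3] D.-L. Duong, T. Helin, and J. R. Rojo-Garcia, *Stability estimates for the expected utility in Bayesian optimal experimental design*, Inverse Problems, 39 (2023).

[4] T. Horel and Y. Singer, *Maximization of approximately submodular functions*, in Advances in Neural Information Processing Systems, 2016.

[5] D. Janz, A. Akhavan, and A. B. Tsybakov, *Maximum effective dimension and information gain*, arXiv:2608.24450, 2026.

[6] M. C. Kennedy and A. O'Hagan, *Bayesian calibration of computer models*, J. R. Stat. Soc. Ser. B, 63 (2001).

[7] A. Krause, A. Singh, and C. Guestrin, *Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies*, J. Mach. Learn. Res., 9 (2008).

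[8] C. A. Micchelli, Y. Xu, and H. Zhang, *Universal kernels*, J. Mach. Learn. Res., 7 (2006).

[9] P. W. Michor and C. Vizman, *n-transitivity of certain diffeomorphism groups*, Acta Math. Univ. Comenianae, 63 (1994).

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, *An analysis of approximations for maximizing submodular set functions I*, Math. Programming, 14 (1978).

[11] *NIST Digital Library of Mathematical Functions*, Chapter 10.

[12] J. Pasupathy and R. A. Damodar, *The Gaussian Toeplitz matrix*, Linear Algebra Appl., 171 (1992).

[13] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[14] C. L. Shek, G. Shi, A. B. Asghar, and P. Tokekar, *Where to drop sensors from aerial robots to monitor a surface-level phenomenon?*, arXiv:2307.04328, 2023.

[15] G. Shulkind, L. Horesh, and H. Avron, *Experimental design for non-parametric correction of misspecified dynamical models*, arXiv:1705.00956, 2017.

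[16] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, *Gaussian process optimization in the bandit setting: No regret and experimental design*, in Proc. ICML, 2010.

[17] Wang Haowei, *Convergence rates of GP-UCB with estimated covariance parameters*, arXiv:2612.01049, 2026.

[18] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
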